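# Global Optimization of Importance Weighted Variational Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference is a convex problem when the posterior is log-concave. Importance weighting gives better approximations, but the usual convexity argument no longer applies. We prove that, for any number of samples $M$, the importance weighted ELBO is concave in location and overall scale. For symmetric posteriors, all its stationary points over full Gaussian or Student-T families are global maxima. Without symmetry this fails in three dimensions. Our main result removes the failure by capping the importance weights. For every log-concave posterior, each stationary point of the resulting bound gives the best approximation in KL-divergence obtainable by selecting among $M$ draws from a Gaussian. For smooth, strongly log-concave posteriors, stochastic gradient ascent approaches this optimum in polynomial time.

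## 1 Introduction

A probabilistic model specifies a joint density $p(z,x)$, and inference asks for the posterior over $z\in\mathbb R^d$. We fix the data and write $p(z)=p(z,x)$, $Z=\int p$ and $\pi=p/Z$. Variational inference (VI) fits a tractable density $q$ through the identity

$$\log Z=\mathrm{ELBO}(q)+\mathrm{KL}[q\Vert\pi],\qquad \mathrm{ELBO}(q)=\mathbb E_q\log\omega,\quad \omega=p/q .$$

Importance weighted VI (IWVI) instead maximizes the tighter bound of Burda et al. [4],

$$L_M(q)=\mathbb E\log\frac1M\sum_{m=1}^M\omega(z_m),\qquad z_1,\dots,z_M\overset{\text{iid}}\sim q .$$

Domke and Sheldon [10] explained what this does for inference. Let $q_M$ be the law of one $z_m$, selected in proportion to its weight. They showed that $\log Z-L_M(q)$ is a divergence on an augmented space that upper-bounds $\mathrm{KL}[q_M\Vert\pi]$. They also observed that this marginal divergence is the one a user would prefer to minimize.

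Two questions remain. Does local optimization find the best $q$? And can one optimize the marginal divergence itself, over both $q$ and the selection rule?

For $M=1$ and log-concave $p$, the ELBO is concave in the mean and Cholesky factor of a Gaussian [5]. This underlies the global convergence theory of black-box VI [9]. For $M>1$, previous work treats gradient noise [20], convergence to stationary points [21], and the asymptotics of exact maximizers [6]. Jiang et al. [14] point out that $L_M$ lacks the split into a convex potential and an entropy that is used for the ELBO. We know of no global optimality result for finite $M>1$.

Our first contribution describes the landscape of $L_M$ for log-concave targets. The bound is concave in location and overall scale (Thm. 1). With a full scale matrix it has no spurious stationary points for symmetric targets (Thm. 2), but it can have spurious local maxima otherwise (Thm. 4).

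Our second and main contribution answers both questions without symmetry. We replace resampling by the best selection rule with budget $M$. The resulting bound $B_M\ge L_M$ has looseness exactly equal to the marginal divergence, and every stationary Gaussian is a global maximizer (Thm. 6). Any such point is therefore at least as good as the global optimum of Gaussian IWVI. The algorithm only requires pooling the samples of a minibatch and capping their weights, and it has a polynomial-time guarantee (Thm. 7).

## 2 Variational Inference with Log-Concave Targets

Throughout, $p=e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex and $Z<\infty$. Logistic and Poisson regression with Gaussian or Laplace priors are examples. We write $\ell=\log\omega$. Bounds may equal $-\infty$. A point is *stationary* if the objective is finite and differentiable there, with zero gradient.

We use elliptical densities

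$$q(z)=|\Sigma|^{-1/2}\exp\Big(-h\big(\tfrac12(z-\mu)^\top\Sigma^{-1}(z-\mu)\big)\Big).$$

Up to a constant, $h(Q)=Q$ for Gaussians and $h(Q)=\frac{\nu+d}2\log(1+2Q/\nu)$ for the Student-T with fixed $\nu>0$.

A *geodesic* is a path $\Sigma_t=Ce^{tA}C^\top$ with $C$ invertible and $A$ symmetric. Any two positive definite matrices are joined by a geodesic, and diagonal matrices by a diagonal one. For this reason, the results of Sections 4 and 5 hold for both full and diagonal families. For matrices, $|\cdot|$ is the Frobenius norm, except in the determinant above, and $\|\cdot\|$ is the operator norm.

## 3 Importance Weighting

Each sample of $L_M$ is a log-sum-exp of concave functions, which is generally not concave. Any concavity must come from the expectation. To expose it, we use the exponential race familiar from Gumbel-max sampling [17].

Give $z_m$ the arrival time $S_m=\log e_m-\ell(z_m)$, with independent $e_m\sim\mathrm{Exp}(1)$. Its distribution function is

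$$a_1(s,q)=\mathbb E_qF_1(s+\ell),\qquad F_1(y)=1-\exp(-e^y).$$

Let $s_u(q)$ be its $u$-quantile. Given the samples, $\min_m e^{S_m}$ is exponential with rate $\sum_m\omega(z_m)$. Computing $\mathbb E\min_mS_m$ in two ways gives

$$L_M(q)=-\gamma-\log M-\int_0^1s_u(q)\,M(1-u)^{M-1}\,du,\tag{1}$$

where $\gamma$ is Euler's constant. It therefore suffices to prove that each quantile is convex, a question that does not involve $M$.

**Theorem 1.** *Let $q_0>0$ be a density with $q_0^{-1/d}$ convex, and let $q_{\mu,\sigma}(z)=\sigma^{-d}q_0((z-\mu)/\sigma)$. For every $M$, the bound $L_M(q_{\mu,\sigma})$ is concave in $(\mu,\sigma)\in\mathbb R^d\times(0,\infty)$. If $V$ is jointly convex in $z$ and a model parameter $\theta$, the bound is jointly concave in $(\theta,\mu,\sigma)$.*

Every Gaussian and every Student-T density satisfies the hypothesis. The last statement covers learning, for example of the regression coefficients in a logistic mixed model.

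## 4 Elliptical Distributions

We now allow the shape of $q$ to vary as well.

**Theorem 2.** *Suppose $p$ is symmetric about some point, and let $q$ be Gaussian or Student-T. For every $M$, the function $\max_\mu L_M(\mu,\Sigma)$ is concave along geodesics. Every stationary point of $L_M$ in $(\mu,\Sigma)$ is a global maximizer.*

For asymmetric targets, a one-dimensional condition certifies global optimality.

**Proposition 3.** *Let $M\ge2$, and let $q_0$ be stationary for $L_M$ among Gaussians. With $z_m\sim q_0$ and $\omega=p/q_0$, define*

$$\bar F(y)=\mathbb E\log\Big(1+\frac{e^y}{\omega(z_2)+\dots+\omega(z_M)}\Big).$$

*If $\bar F$ is finite and log-concave, then $q_0$ is a global maximizer.*

Some such condition is needed.

**Theorem 4.** *For every $\Lambda>1$ there are an integer $M$ and a strongly convex $V$ on $\mathbb R^3$ with Lipschitz gradient that have the following property. Over Gaussians, $L_M$ has a non-global local maximizer whose looseness $\log Z-L_M$ is at least $\Lambda$ times the optimal looseness.*

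The example has large $M$ and is very ill-conditioned. It exploits the fact that resampling must return a point from every batch, however poor the batch is. Rare poor batches then create a barrier between two good regions.

## 5 The Best Approximation from $M$ Samples

Let $M\ge2$. A *selection scheme* draws $M$ points with marginal law $q$, possibly dependent, and returns one of them. This includes resampling, as well as its antithetic and quasi-Monte Carlo versions [11]. By the union bound, the output density satisfies $\rho\le Mq$. By Wald's identity, the same holds when independent draws are stopped after at most $M$ steps on average, and we include such schemes too. Define

$$B_M(q)=\max\{\mathrm{ELBO}(\rho):\rho\text{ is a density},\ \rho\le Mq\}.$$

The inequality $L_M(q)\le\mathrm{ELBO}(q_M)$ from [10, Thm. 2] gives

$$L_M(q)\le\mathrm{ELBO}(q_M)\le B_M(q)\le\log Z.\tag{2}$$

Let $F_2(y)=e^y$ for $y\le0$ and $F_2(y)=1+y$ for $y>0$, and put $a_2(s,q)=\mathbb E_qF_2(s+\ell)$.

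**Lemma 5.** *Let $s(q)$ be the unique solution of $\mathbb E_q\min(1,e^{s+\ell})=1/M$. The maximum defining $B_M$ is attained at $\rho_q=Mq\min(1,e^{s(q)+\ell})$. Moreover,*

$$B_M(q)=\min_s\,[Ma_2(s,q)-s]-1-\log M,\tag{3}$$

*with the minimum at $s(q)$.*

Thus $\rho_q$ is the output of a rejection sampler that uses $M$ proposals on average. Neither this sampler nor the idea of training through it is new. Grover et al. [12] used rejection samplers as variational distributions, and Block and Polyanskiy [2] studied their minimax error. Verine et al. [22] proved that this acceptance rule is optimal at a given budget, and they observed empirically that it flattens the training landscape. Our result is a global optimality theorem for the proposal.

**Theorem 6.** *Let $p$ be log-concave and $M\ge2$. Over Gaussians, $B_M$ is continuously differentiable and attains its maximum, and every stationary point $q^*$ is a global maximizer. Consequently, for every Gaussian $q$ and every selection scheme for $q$ with output density $\rho$,*

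$$\mathrm{KL}[\rho_{q^*}\Vert\pi]\le\mathrm{KL}[\rho\Vert\pi]\qquad\text{and}\qquad B_M(q^*)\ge L_M(q).$$

No symmetry, smoothness or moment condition on the weights is required. The proof builds on the (B)-theorem of convex geometry, as discussed in Section A.7. We have not proved a Student-T version of this theorem.

## 6 Reparameterization and Capped Weights

Given $n$ samples from $q$, estimate $B_M$ by

$$\hat B=\max\Big\{\sum_iu_i\big(\ell(z_i)-\log(nu_i)\big):\ \sum_iu_i=1,\ 0\le u_i\le M/n\Big\}.$$

The proof of Lemma 5 applies to the empirical measure. It shows that the optimal $u_i$ are truncated importance weights (cf. [13]), and that $\mathbb E\hat B\le B_M$.

Suppose $M$ divides $n$. The usual minibatch estimate of $L_M$ solves the same problem under a stronger constraint, namely that each block of $M$ samples has total weight $M/n$. So $\hat B$ is a lower bound in expectation that is never smaller than the IWVI estimate from the same samples.

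> **Algorithm 1: Gradient ascent with capped weights.** Start from $\mu=0$, $C=I$, and repeat:
>
> 1. Draw $\xi_1,\dots,\xi_n\sim\mathcal N(0,I)$. Set $z_i=\mu+C\xi_i$ and $q=\mathcal N(\mu,CC^\top)$.
> 2. Set $u_i=\min(M/n,\lambda\omega(z_i))$, with $\lambda$ chosen so that $\sum_iu_i=1$.
> 3. Set $\hat g=-\sum_iu_iC^\top\nabla V(z_i)$ and $\hat H=I-\sum_iu_iC^\top\nabla V(z_i)\xi_i^\top$.
> 4. If $|(\hat g,\hat H)|\le\delta$, return $q$. Otherwise set $\mu\leftarrow\mu+\eta C\hat g$ and $C\leftarrow C(I+\eta\hat H)$.

**Theorem 7.** *Let $V$ be $1$-strongly convex and minimized at $0$, with $\beta$-Lipschitz gradient. For $\varepsilon\in(0,1)$, there are choices of $n$, $1/\eta$ and $1/\delta$, polynomial in $(d,\beta,M,1/\varepsilon)$, such that the following holds with probability at least $1-\varepsilon$. Algorithm 1 stops after polynomially many iterations, and its output satisfies*

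$$B_M(q)\ge\max_{q'\text{ Gaussian}}B_M(q')-\varepsilon .$$

The degree of the polynomial is large, and we have not tried to reduce it.

## A Appendix

### A.1 Overlaps

Call $F=e^\psi$ *admissible* if $\psi$ is concave and $C^1$, $0\le\psi'\le1$, and $F(y)\le ce^{\alpha y}$ for some $c>0$ and $\alpha\in(0,1)$. By concavity, the last condition holds whenever $\psi'$ takes a value in $(0,1)$.

Both $F_1$ and $F_2$ are admissible. Their logarithmic derivatives are $e^y/(\exp(e^y)-1)$ and $1/(1+y_+)$. For $F_2$ we may take $c=2$ and $\alpha=1/2$.

Define the *overlap* $a$ and its logarithm $J$ by

$$r=qF(s+\ell),\qquad a(s,q)=\int r,\qquad J=\log a.$$

Hölder's inequality gives $a\le\bar a:=c(e^sZ)^\alpha$. The overlap is unchanged by affine changes of variables, with $p$ transformed as a density. So we can always *whiten*, meaning that we move a given $q$ to $\mu=0$, $\Sigma=I$.

The next two lemmas are proved in Section A.6.

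**Lemma 8.** *Let $F$ be admissible and $V$ even. For Gaussian or Student-T $q$ with $\mu=0$ and scale matrix on a geodesic $\Sigma_t$, the function $J$ is jointly concave in $(s,t)$.*

**Lemma 9.** *Let $F$ be admissible, fix $s$, and write $J(\mu,\Sigma)$ for Gaussian $q$. For symmetric $A$, put*

$$g=\nabla_\mu J(0,I),\qquad \dot J=\tfrac d{dt}J(0,e^{tA})\big|_{t=0},\qquad \Delta=\log\bar a-\min_{t\in[0,1]}J(0,e^{tA}).$$

*For all $b\in\mathbb R^d$ and $\tau>|g|^2$,*

$$J(b,e^A)\le J(0,I)+g\cdot b+\dot J+\frac\tau2|b|^2+\frac{\|A\|^2(3+2\Delta)}{4(1-\alpha)}\big(\tau e^{\|A\|}\big)^{1/3}.$$

*In particular, by whitening and letting $\tau\to0$, every stationary Gaussian maximizes $a(s,\cdot)$ over its family.*

### A.2 Proofs for Section 3

*Proof of Theorem 1.* We use the Borell–Brascamp–Lieb inequality [3] in the following form. If $r(z,w)^{-1/d}$ is jointly convex, with $z\in\mathbb R^d$, then $w\mapsto\int r(z,w)\,dz$ has convex superlevel sets.

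Let $N(P,Q)=Q/(1-e^{-Q/P})$ on $(0,\infty)^2$. It is $1$-homogeneous and increasing in each argument. It is convex, being the perspective of the convex function

$$\frac y{1-e^{-y}}=\frac y2+\frac y2\coth\frac y2.$$

Hence $\tilde N(P,Q)=N(P^d,Q^d)^{1/d}$ is positive, increasing and $1$-homogeneous, with convex sublevel sets. It is therefore convex.

For $r=qF_1(s+\ell)$,

$$r^{-1/d}=\tilde N\Big(e^{(V-s)/d},\ \sigma\,q_0\big((z-\mu)/\sigma\big)^{-1/d}\Big).$$

Both arguments are jointly convex in $(z,s,\theta,\mu,\sigma)$, the second because it is a perspective. So $r^{-1/d}$ is jointly convex, and $\{a_1\ge u\}$ is a convex set in $(s,\theta,\mu,\sigma)$. This set is the epigraph of $s_u$. Eq. 1 completes the proof. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 2.* Translate so that $V$ is even. By Thm. 1, $L_M(\cdot,\Sigma)$ is concave. It is also even, so it is maximized at $0$. By Lemma 8, $\{(s,t):a_1\ge u\}$ is convex along any geodesic with $\mu=0$. Eq. 1 then shows that $f(t)=L_M(0,\Sigma_t)$ is concave on $\mathbb R$.

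If $(\mu_0,\Sigma_0)$ is stationary, then $\mu_0$ maximizes $L_M(\cdot,\Sigma_0)$. Along any geodesic through $\Sigma_0$,

$$f(t)\ge L_M(\mu_0,\Sigma_t)=f(0)+o(t)$$

as $t\to0$ from either side. A concave function with this property is maximized at $0$. ∎

*Proof of Proposition 3.* Let $\phi_q(t)=\mathbb E_qe^{-tp/q}$. We use Frullani's identity $\log w=\int_0^\infty(e^{-t}-e^{-tw})\,dt/t$. When $L_M(q)$ is finite, convexity of the $M$-th power gives

$$
\begin{aligned}
L_M(q)-L_M(q_0)&=\int_0^\infty(\phi_{q_0}^M-\phi_q^M)\frac{dt}t
\le M\int_0^\infty\phi_{q_0}^{M-1}(\phi_{q_0}-\phi_q)\frac{dt}t\\
&=M\Big[\mathbb E_q\bar F\big(\log\tfrac pq\big)-\mathbb E_{q_0}\bar F\big(\log\tfrac p{q_0}\big)\Big].
\end{aligned}\tag{4}
$$

Since $0<w/(1+w)<\log(1+w)$ for $w>0$, we have $0<\bar F'<\bar F$, so $\bar F$ is admissible. Equality holds in Eq. 4 at $q_0$, so $q_0$ is stationary for the overlap defined by $\bar F$. By Lemma 9, the right side of Eq. 4 is at most zero. ∎

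*Proof of Theorem 4.* Write $z=(z_1,y)$ with $y\in\mathbb R^2$. We first fix a large $N$ and then take $M$ large. Put

$$\delta=e^{-N/4},\qquad K=\{|y_1|,|y_2|\le z_1\le10\},$$

$$V_M=\frac{(z_1-1)^2}{2\delta^2}+\frac{|y|^2}2+e^{NM/2}\operatorname{dist}(z,K)^2.$$

The posteriors $\pi_M$ converge in total variation to a density $\pi_\infty$ on $K$. Their normalizers satisfy $Z_M-Z_\infty=O(e^{-NM/4})$. Let $D_M=\log Z_M-L_M$.

*Step 1: two good Gaussians.* Suppose $q$ is fixed and $q(K^c)<e^{-N/2}$. We claim that

$$\limsup_{M\to\infty}MD_M(q)\le\int\pi_\infty^2/q.\tag{5}$$

Let $R=\frac1M\sum_m\pi_\infty(z_m)/q(z_m)$, which has mean one. Its summands are bounded, and the nonzero ones are bounded away from zero.

On $\{R=0\}$, bound the log of the average weight below by the average log-weight. This event costs at most $q(K^c)^{M-1}O(e^{NM/2})$, which is exponentially small. On $\{R>0\}$, the average weight is at least $Z_\infty R$, and $\log R\ge-\log M-O(1)$. Hoeffding's inequality makes $\{R<1/2\}$ exponentially unlikely. Outside that event, $\log R\ge(R-1)-(R-1)^2$. Hence $D_M\le\operatorname{Var}R+o(1/M)$, which proves Eq. 5.

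Take

$$q_a=\mathcal N\big((1,0,0),\operatorname{diag}(\delta^2,\tfrac{0.95}N,\tfrac{0.95}N)\big),\qquad q_b=\mathcal N\big((5,0,0),\tfrac1N\operatorname{diag}(18,6,6)\big).$$

Gaussian tail bounds on the five faces of $K$ give $q(K^c)\le5e^{-0.52N}$ for both. Also $\pi_\infty\le O(\delta^{-1})e^{-(z_1-1)^2/2\delta^2}$, and $|y|^2\le2z_1^2$ on $K$. Since $N\delta^2\to0$, integration gives

$$\int\pi_\infty^2/q_a\le e^{N/0.95+o(N)},\qquad\int\pi_\infty^2/q_b\le\delta^{-1}e^{(16/36+1/6)N+o(N)}.$$

Thus $MD_M(q_a)\le e^{1.1N}$ and $MD_M(q_b)\le e^{0.9N}$.

*Step 2: two lower bounds.* Let $w=\pi_M/q$ and $\zeta(t)=t-\log(1+t)\ge0$. The derivation of Eq. 4 also applies with $q_0=\pi_M$, and gives $D_M\ge M\,\mathbb E_q\zeta((w-1)/M)$. For $0\le\lambda\le1/2$ we have $\zeta(t)\ge\lambda t-\lambda^2$. So every set $E$ satisfies

$$D_M\ge\lambda\big(\pi_M(E)-q(E)\big)-M\lambda^2q(E).$$

If $\pi_M(E)\ge c_0$, $q(E)\le\epsilon\le c_0/2$ and $M\ge1/\epsilon$, the choice $\lambda=c_0/(4\epsilon M)$ gives

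$$MD_M\ge c_0^2/(16\epsilon).\tag{6}$$

Next, $D_M=\mathbb E\zeta\big(\frac1M\sum_mw(z_m)-1\big)$. Restricting to the event that all samples lie in $E$ and applying Jensen's inequality gives

$$D_M\ge q(E)^M\Big(\log\frac{q(E)}{\pi_M(E)}-1\Big).\tag{7}$$

*Step 3: the barrier.* There is $c_0>0$, independent of $N$, such that for large $M$,

$$\pi_M\big(|z_1-1|\le\delta,\ y_1+y_2\ge1.98\big)\ge c_0.$$

Let $q$ be any Gaussian under which $z_1$ has mean $\mu_1$ and standard deviation $\sigma_1\le1/N$. At least one of three cases holds.

- Suppose $|\mu_1-1|>0.001$. Then $E=\{|z_1-1|\le\delta\}$ has $q(E)\le e^{-2N}$ and $\pi_M(E)\ge c_0$.

- Suppose $|\mu_1-1|\le0.001$ and some $y_i$ has standard deviation at least $1.01/\sqrt N$. Then $q(|y_i|\ge1.005)\ge e^{-0.496N}$ and $q(z_1>1.002)\le e^{-N}$. So $E=\{|y_i|-z_1\ge0.003\}$ has $q(E)\ge e^{-0.497N}$. Also $\log\pi_M(E)\le-4\cdot10^{-6}e^{NM/2}+O_N(1)$. By Eq. 7, $D_M\to\infty$ uniformly over such $q$.

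- Suppose both $y_i$ have standard deviation at most $1.01/\sqrt N$. Choose $v\in\{(1,1),(1,-1)\}$ with $\operatorname{Var}(v\cdot y)\le2(1.01)^2/N$. Choose a sign $\varsigma(z_1)$ with $\varsigma(z_1)\,\mathbb E_q[v\cdot y\mid z_1]\le0$, and let $E=\{|z_1-1|\le\delta,\ \varsigma(z_1)\,v\cdot y\ge1.98\}$. Conditioning on $z_1$ gives $q(E)\le\min(1,\delta/\sigma_1)e^{-0.96N}$. Invariance of $\pi_M$ under sign changes of each $y_i$ gives $\pi_M(E)\ge c_0$.

Apply Eq. 6 in the first and third cases. For large $M$ we obtain $MD_M\ge e^{0.95N}$ on $\{\sigma_1\le1/N\}$, and $MD_M\ge e^{1.2N}$ on $\{\sigma_1=1/N\}$.

The function $L_M$ is continuous because $V_M$ grows quadratically. Its superlevel sets are compact, by Eq. 2 and the compactness shown for $B_M$ in Section A.4. So it attains a maximum on $\{\sigma_1\le1/N\}$. Comparison with $q_a$ shows that the maximizer has $\sigma_1<1/N$, so it is a local maximizer in the whole family. Its looseness is at least $e^{0.05N}$ times that of $q_b$. ∎

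### A.4 Proofs for Section 5

*Proof of Lemma 5.* The function $s\mapsto\mathbb E_q\min(1,e^{s+\ell})$ is continuous, has limits $0$ and $1$, and is strictly increasing while below $1$. So $s(q)$ exists and is unique.

Write a feasible density as $\rho=Mqu$, with $0\le u\le1$ and $M\mathbb E_qu=1$. For every $s$,

$$\mathrm{ELBO}(\rho)=M\,\mathbb E_q\big[u(s+\ell+1-\log u)\big]-s-1-\log M.$$

The maximum of $u(y+1-\log u)$ over $u\in[0,1]$ is $F_2(y)$, attained at $u=\min(1,e^y)$. This choice is feasible when $s=s(q)$. ∎

*Proof of Theorem 6.* The bracket in Eq. 3 is $C^1$ in $(s,\mu,\Sigma)$ and convex in $s$. Its minimizer $s(q)$ is unique, and hence continuous in $q$. By the envelope theorem, $B_M$ is $C^1$ with

$$\nabla B_M(q)=M\,\nabla_qa_2(s,q)\big|_{s=s(q)}.\tag{8}$$

Eq. 3 also gives, for any $q_0$ and $q$, with $s=s(q_0)$,

$$B_M(q)-B_M(q_0)\le M\,[a_2(s,q)-a_2(s,q_0)].\tag{9}$$

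If $q_0$ is stationary for $B_M$, Eq. 8 makes it stationary for $a_2(s,\cdot)$. By Lemma 9, the right side of Eq. 9 is at most zero. The stated consequences follow from the definition of $B_M$ and Eq. 2.

It remains to show that the superlevel sets are compact. For any set $E$,

$$\int\sqrt{\pi q}\le\sqrt{\pi(E)}+\sqrt{q(E^c)}.$$

If an eigenvalue of $\Sigma$ tends to zero, take $E$ to be a thin slab. If $\|\Sigma\|$ or $|\mu|$ tends to infinity, take the complement of a large ball. Hence $\int\sqrt{pq}\to0$ as $(\mu,\Sigma)$ leaves every compact set. Since $B_M\le2Me^{s/2}\int\sqrt{pq}-s$ for every $s$, we get $B_M\to-\infty$. ∎

### A.5 Proofs for Section 6

*Proof of Theorem 7.* Normalize $V(0)=0$. Below, $P$ denotes a polynomial in $(d,\beta,M)$ that may change between uses. Let $\Omega$ be the set of Gaussians with $B_M(q)\ge B_M(\mathcal N(0,I))$.

*Step 1: bounds on $\Omega$.* Since $|z|^2/2\le V\le\beta|z|^2/2$, every $q\in\Omega$ has $\mathrm{KL}[\rho_q\Vert\pi]\le\beta d/2$. The variational formula for KL-divergence gives

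$$\tfrac12\mathbb E_{\rho_q}V\le\tfrac{\beta d}2+\log\mathbb E_\pi e^{V/2}\le\tfrac{\beta d}2+\tfrac d2\log(2\beta).$$

So a centered ball of some radius $R\le P$ has $\rho_q$-mass at least $1/2$, and hence $q$-mass at least $1/(2M)$. One-dimensional projections then give $\|C\|\le2MR$ and $|\mu|\le R+\sqrt{2M}\|C\|$.

*Step 2: ascent.* For $z=\mu+C\xi$, put

$$Y=\big(C^\top\nabla V(z),\ C^\top\nabla V(z)\xi^\top\big),\qquad G=(g_B,H)=(0,I)-\mathbb E_{\rho_q}Y.$$

On $\Omega$ we have $\mathbb E_q|Y|^2\le P$, and so $|G|\le P$.

Now change $(\mu,C)$ while keeping the law of $\xi$ under $\rho_q$ fixed. This preserves the constraint $\rho\le Mq$. For $|\Gamma|\le1/2$ we have $\log\det(I+\Gamma)\ge\operatorname{tr}\Gamma-|\Gamma|^2$. Together with the smoothness of $V$ and $\mathbb E_{\rho_q}|\xi|^2\le Md$, this gives

$$B_M\big(\mu+Cb,\,C(I+\Gamma)\big)\ge B_M(\mu,C)+\langle G,(b,\Gamma)\rangle-P|(b,\Gamma)|^2.\tag{10}$$

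Since $B_M$ is differentiable, $G$ is its gradient in $(b,\Gamma)$ at zero.

*Step 3: sampling error.* Let $v_i=M\min(1,e^{s(q)+\ell(z_i)})$. The average $\frac1n\sum_iv_iY_i$ estimates $\mathbb E_{\rho_q}Y$ with mean squared error at most $P/n$.

The numbers $nu_i$ have the same form as $v_i$, with a different threshold. So the differences $nu_i-v_i$ share a sign, and

$$D:=\tfrac1n\sum_i|nu_i-v_i|=\Big|1-\tfrac1n\sum_iv_i\Big|,\qquad\mathbb ED\le\sqrt{M/n}.$$

By Cauchy–Schwarz and $|nu_i-v_i|\le M$,

$$\Big|\tfrac1n\sum_i(nu_i-v_i)Y_i\Big|\le(MD)^{1/2}\Big(\tfrac1n\sum_i|Y_i|^2\Big)^{1/2}.$$

Thus $\hat G=(\hat g,\hat H)$ satisfies $\mathbb E|\hat G-G|\le Pn^{-1/4}$ on $\Omega$.

Take $\delta\le1/4$ and a sufficiently small $\eta=1/P$. If $|\hat G-G|\le\delta/2$ and $|\hat G|>\delta$, then $\langle G,\hat G\rangle\ge|\hat G|^2/2$. By Eq. 10, the step increases $B_M$ by at least $\eta\delta^2/4$ and remains in $\Omega$. There can be at most $2\beta d/(\eta\delta^2)$ such steps.

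By Markov's inequality and a union bound, a sample size polynomial in $(d,\beta,M,1/\delta,1/\varepsilon)$ keeps all errors below $\delta/2$ with probability at least $1-\varepsilon$. The algorithm then stops at some $q_0\in\Omega$ with $|G|\le2\delta$.

*Step 4: near-optimality.* Let $q_1$ be a global maximizer, which lies in $\Omega$ and has $G=0$. At both $q_0$ and $q_1$, every unit vector $e$ satisfies

$$\tfrac12\le e^\top(I-H)e=\mathbb E_{\rho_q}\big[(Ce\cdot\nabla V)(\xi\cdot e)\big]\le P|Ce|.$$

So $\|C^{-1}\|\le P$ at both points. After whitening $q_0$, we have $q_1=\mathcal N(b,e^A)$ with $|b|\le P$ and $e^{\|A\|}\le P$. Moreover, $\mathbb E_q|\ell|\le P$ for $q=\mathcal N(0,e^{tA})$ and $0\le t\le1$.

The threshold $s=s(q_0)$ satisfies $e^sZ\ge1/M$ and $q_0(\ell\ge-s)\le1/2$. Hence $|s|\le P$. Since $\log F_2(y)\ge-|y|$, Jensen's inequality gives $\Delta\le P$ in Lemma 9. Since $\min(1,e^y)\le F_2(y)\le1+|y|$, we also have $1\le Ma_2(s,q_0)\le P$.

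By Eq. 8, the gradient of $J$ at $q_0$ has norm at most $2\delta$. Lemma 9 with $\tau=5\delta^2$ gives $J(q_1)-J(q_0)\le P\delta^{2/3}$. Eq. 9 now yields

$$B_M(q_1)-B_M(q_0)\le P\big(e^{P\delta^{2/3}}-1\big).$$

This is at most $\varepsilon$ for a sufficiently small $\delta=(\varepsilon/P)^{3/2}$. ∎

### A.6 Proofs of Lemmas

**Smoothing.** It suffices to prove Lemmas 8 and 9 when $V$ and $\psi$ are smooth and $\psi''$ is bounded. Every finite convex function on $\mathbb R^d$ is a uniform limit of smooth convex functions [1], which can be symmetrized if $V$ is even. Symmetric mollification preserves admissibility and approximates $\psi$ and $\psi'$ uniformly. Under these approximations $J$ converges uniformly, and its first derivatives converge by dominated convergence.

Differentiation under the integral is justified by $r\le F(0)(q+e^sp)$. Here $p$ has exponential tails, and the parameter derivatives of $\log q$ are polynomials for Gaussians and bounded for the Student-T.

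**Notation.** Let $\mathbb E_r$ denote expectation under $r/a$. Put

$$W=-\log q,\qquad U=-\log r,\qquad\kappa=1-\psi'(s+\ell)\in[0,1],\qquad\chi=-\psi''(s+\ell)\ge0.$$

Then $\nabla\kappa=\chi\nabla\ell$, and

$$\nabla U=\kappa\nabla W+(1-\kappa)\nabla V,\qquad\nabla^2U\succeq\kappa\nabla^2W+\chi\nabla\ell\,\nabla\ell^\top.\tag{11}$$

**Lemma 10 (Second variation).** *Let $q_t$ be Gaussian or Student-T with location $tb$ and scale matrix $e^{tA}$, and let $s_t=s+t\dot s$. At $t=0$,*

$$J''\le\sup_v\mathbb E_r\big[\kappa D_v-|\nabla v|^2\big].$$

*The supremum is over $v=\nabla\varphi$ with $\varphi\in C_c^\infty$, and*

$$D_v=h'\,\big(|v-b|^2-2|w|^2\big)-h''\,(z\cdot w)^2,\qquad w=v-b-\tfrac12Az,$$

*with $h'$ and $h''$ evaluated at $|z|^2/2$. If $V$ is even and $b=0$, odd fields $v$ suffice.*

*Proof.* Let $T$ and $T_2$ be the first two $t$-derivatives of $\log q_t$, and let $f=\kappa T+(1-\kappa)\dot s$. Direct differentiation gives

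$$J''=\operatorname{Var}_rf+\mathbb E_r\big[\kappa T_2-\chi(T-\dot s)^2\big],\qquad\nabla f=\kappa\nabla T+\chi(T-\dot s)\nabla\ell.$$

Let $\mathcal L\varphi=r^{-1}\operatorname{div}(r\nabla\varphi)$. The functions $\mathcal L\varphi$ are dense among the mean-zero functions in $L^2(r)$. Indeed, any $f_0$ orthogonal to all of them is smooth with $\mathcal Lf_0=0$, by elliptic regularity. Then $\mathbb E_r|\nabla(\vartheta f_0)|^2=\mathbb E_rf_0^2|\nabla\vartheta|^2$ for every cutoff function $\vartheta$, which forces $f_0$ to be constant.

Therefore $\operatorname{Var}_rf=\sup_\varphi\mathbb E_r[-2f\mathcal L\varphi-(\mathcal L\varphi)^2]$. Integration by parts and Bochner's identity turn this into

$$\operatorname{Var}_rf=\sup_v\mathbb E_r\big[2\nabla f\cdot v-v^\top\nabla^2U\,v-|\nabla v|^2\big].$$

In the even case, symmetrizing $\varphi$ cannot decrease the concave functional being maximized, so odd $v$ suffice.

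Insert Eq. 11. The terms containing $\chi$ combine into $-\chi(T-\dot s-\nabla\ell\cdot v)^2\le0$. The coefficient of $\kappa$ is

$$T_2+2\nabla T\cdot v-v^\top\nabla^2W\,v=\frac{d^2}{dt^2}\log q_t(z+tv)\Big|_{t=0}.$$

To evaluate it, let $Q(t)=\frac12|e^{-tA/2}(z+t(v-b))|^2$. Then $Q'(0)=z\cdot w$ and $Q''(0)=2|w|^2-|v-b|^2$. The log-determinant is linear in $t$, so the coefficient equals $D_v$. ∎

The key step is a Poincaré inequality that carries the variable weight $\kappa$.

**Lemma 11.** *Let $q=\mathcal N(0,I)$ and $f\in C_c^\infty$. Then*

$$\min_{c\in\mathbb R}\mathbb E_r\big[\kappa(f-c)^2\big]\le\mathbb E_r|\nabla f|^2.$$

*Proof.* Rescale $p$ so that $s=0$.

*One dimension.* We first work on a compact interval, with arbitrary smooth $f$, $V$ and $W$ such that $V''\ge0$ and $W''\ge1$. Here $\ell=W-V$.

Put $k=1-\psi'$, which is nondecreasing with values in $[0,1]$, and define

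$$E(y)=e^{\psi(y)-y},\qquad m(y)=\frac1{E(y)}\int_y^\infty E.$$

Admissibility makes $E$ decay exponentially, and $E(y)=\int_y^\infty kE$. Hence $m\ge1$ and $km\le1$, so $m'=km-1\le0$. From now on, evaluate $m$ and $m'$ at $\ell$, and set

$$X=W'+(m-1)V'=\ell'+mV'.$$

By Eq. 11, $\kappa X-U'=m'V'$. It follows that

$$
\begin{aligned}
X'&=W''+(m-1)V''+m'V'(X-mV')\\
&\ge1+m'V'X=1+\kappa X^2-U'X.
\end{aligned}\tag{12}
$$

Subtract a constant from $f$ so that $\int\kappa fr=0$. Let $j$ solve $j'=-\kappa fr$ and vanish at both endpoints. Eq. 12 gives

$$\Big(\frac{Xj^2}r\Big)'\ge\frac{j^2}r+\kappa\Big(\frac{X^2j^2}r-2Xjf\Big)\ge\frac{j^2}r-\kappa f^2r.$$

Integrating shows that $\int j^2/r\le\int\kappa f^2r$. Therefore

$$\int\kappa f^2r=\int f'j\le\Big(\int f'^2r\Big)^{1/2}\Big(\int\kappa f^2r\Big)^{1/2},$$

which is the claim.

*General dimension.* The localization lemma [16] applies to two continuous integrable functions on $\mathbb R^d$ with positive integrals. It provides a segment, possibly degenerate, and a nonnegative affine function $\lambda$ on it, such that both functions have positive integral along the segment with weight $\lambda^{d-1}$.

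Suppose the inequality fails, and subtract a constant so that $\int\kappa fr=0$. Apply localization to the two functions $(\kappa f^2-|\nabla f|^2\pm\|f\|_\infty\kappa f)\,r$. For the resulting weighted integral along the segment,

$$\int(\kappa f^2-|\nabla f|^2)\,r>\|f\|_\infty\Big|\int\kappa fr\Big|\ge\frac{(\int\kappa fr)^2}{\int\kappa r}.$$

So the segment is nondegenerate and the one-dimensional inequality fails on it. It still fails after we shorten the segment slightly to make $\lambda>0$.

Add the convex function $-(d-1)\log\lambda$ to both $V$ and $W$. This absorbs the weight, leaves $\ell$ and $\kappa$ unchanged, and preserves $V''\ge0$ and $W''\ge1$ in arc length. This contradicts the one-dimensional case. ∎

*Proof of Lemma 9.* In coordinates that whiten the current Gaussian, put $\bar\kappa=\mathbb E_r\kappa$ and $\bar z=\mathbb E_r[\kappa z]/\bar\kappa$. The gradient of $J$ in the location is then $\bar\kappa\bar z$. If $\bar\kappa=0$, set $\bar z=0$. In that case Lemma 10 already gives $J''\le0$.

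Apply Lemma 11 to each component of $v$ in Lemma 10, where now $h'=1$ and $h''=0$. Let $\bar v$ be the $\kappa r$-weighted mean of $v-b$. By Jensen's inequality,

$$\mathbb E_r\big[\kappa D_v-|\nabla v|^2\big]\le\bar\kappa\big(|\bar v|^2-2|\bar v-\tfrac12A\bar z|^2\big).$$

Maximizing over $\bar v$ shows that, for every velocity $b$ of the location,

$$J''\le\tfrac12\bar\kappa\,|A\bar z|^2.\tag{13}$$

In particular, taking $A=0$ shows that $J$ is concave in $\mu$. Hence

$$\Phi(\mu,t)=J(\mu,e^{tA})-g\cdot\mu-\tfrac\tau2|\mu|^2$$

has a unique maximizer $\mu_t$. It is $C^1$ in $t$ by the implicit function theorem, and $\mu_0=0$. Put $f(t)=\Phi(\mu_t,t)$, so that $f(0)=J(0,I)$ and $f'(0)=\dot J$.

Since $\nabla_\mu\Phi$ vanishes at $\mu_t$, the value $f''(t)$ is the second derivative of $\Phi$ along the straight line with velocity $(\mu_t',1)$. Whitening at $(\mu_t,e^{tA})$ and using Eq. 13 gives

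$$f''(t)\le\tfrac12\|A\|^2\,\bar\kappa|\bar z|^2.$$

We now bound the right side for $t\in[0,1]$. From $\Phi(\mu_t,t)\ge\Phi(0,t)$ and $\tau>|g|^2$,

$$-\tfrac12\le g\cdot\mu_t+\tfrac\tau2|\mu_t|^2\le J(\mu_t,e^{tA})-J(0,e^{tA})\le\Delta.$$

This has two consequences at $(\mu_t,e^{tA})$. First, $\bar a/a\le e^{\Delta+1/2}$. Second,

$$(\bar\kappa|\bar z|)^2=|e^{tA/2}(g+\tau\mu_t)|^2\le e^{\|A\|}\tau(1+2\Delta).$$

For any vector $y$, Jensen's and Hölder's inequalities give, in the whitened coordinates,

$$a\bar\kappa\,e^{y\cdot\bar z}\le\int re^{y\cdot z}\le ce^{\alpha s}\int p^\alpha q^{1-\alpha}e^{y\cdot z}\le\bar a\exp\Big(\frac{|y|^2}{2(1-\alpha)}\Big).$$

The choice $y=(1-\alpha)\bar z$ yields $(1-\alpha)|\bar z|^2\le1+2\Delta+2\log(1/\bar\kappa)$. Since $\bar\kappa\le1$ and $\sqrt{\bar\kappa}\log(1/\bar\kappa)\le1$, we get $\sqrt{\bar\kappa}\,|\bar z|^2\le(3+2\Delta)/(1-\alpha)$. Therefore

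$$\bar\kappa|\bar z|^2=(\bar\kappa|\bar z|)^{2/3}\big(\sqrt{\bar\kappa}\,|\bar z|^2\big)^{2/3}\le\frac{3+2\Delta}{1-\alpha}\big(\tau e^{\|A\|}\big)^{1/3}.$$

The lemma follows from $\Phi(b,1)\le f(1)\le f(0)+f'(0)+\frac12\sup_{[0,1]}f''$. ∎

*Proof of Lemma 8.* Whiten at any point of the geodesic and apply Lemma 10 with $b=0$. Both families satisfy $h''\le0$ and $h'(Q)+Qh''(Q)\ge0$, so $D_v\le h'|v|^2$. It therefore suffices to show, for odd $f\in C_c^\infty$, that

$$\mathbb E_r[\kappa h'f^2]\le\mathbb E_r|\nabla f|^2.\tag{14}$$

Following [8], we treat the radial and tangential derivatives separately. Let $\varrho=|z|$. On each ray, integrate $(\partial_\varrho f-f/\varrho)^2=(\partial_\varrho f)^2-\partial_\varrho(f^2/\varrho)$ against $r\varrho^{d-1}$. The boundary terms vanish because $f(0)=0$. This gives

$$\mathbb E_r(\partial_\varrho f)^2\ge\mathbb E_r\Big[\frac{z\cdot\nabla U-(d-1)}{\varrho^2}f^2\Big].\tag{15}$$

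For the tangential part we use [15, Thm. 1.1], applied to a ball. If $\tilde U$ is smooth and convex, and $\int fe^{-\tilde U}=0$ on the sphere of radius $\varrho$, then on that sphere

$$\int|\nabla_{\mathrm{tan}}f|^2e^{-\tilde U}\ge\int\frac{d-1-z\cdot\nabla\tilde U}{\varrho^2}f^2e^{-\tilde U}.\tag{16}$$

For $d=1$ and even $\tilde U$, this is immediate because $z\tilde U'\ge0$.

Let $W_\varrho$ be the value of $W$ on the sphere, and take $\tilde U=W_\varrho-\psi(s+W_\varrho-V)$. This function is even and convex, so the odd function $f$ has mean zero. On the sphere, $\tilde U=U$ and $\nabla\tilde U=(1-\kappa)\nabla V$.

Integrate Eq. 16 over $\varrho$ and add Eq. 15. By Eq. 11, the remaining coefficient of $f^2$ is $\kappa\,z\cdot\nabla W/\varrho^2=\kappa h'$. This proves Eq. 14. ∎

### A.7 Relationship to the (B)-Theorem

The (B)-theorem [7] states that the Gaussian measure of $e^{tA}K$ is log-concave in $t$ when $K$ is convex and symmetric. It fails without symmetry [18], and it extends to many rotationally invariant measures [8]. Paouris and Pathak [19] recover a non-symmetric version by maximizing over translates of $K$.

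The pairing of Bochner's identity with a Poincaré inequality comes from [7], and the polar argument for Eq. 14 is adapted from [8]. Maximizing over the location in Lemma 9 parallels [19].

Those results concern a measure multiplied by an indicator or a log-concave function. In our notation this product structure corresponds to $F(y)=e^{\alpha y}$, for which $\kappa$ is constant. Bounds built from finitely many samples lead instead to $F_1$ and $F_2$. There $\kappa$ varies with the importance weight and can approach or equal zero, so $r$ need not be strongly log-concave. Lemma 11 supplies the inequality needed in this setting, and Eqs. 1 and 3 transfer it to the variational bounds.
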